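\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal V}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Lag}{\mathcal L}
\newcommand{\Kdiv}{\mathcal K}
\newcommand{\Eint}{\mathcal E}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{\bf Learning Minimax Optimal Dynamic Treatment Regimes for an Unseen Population from Multi-Source Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust treatment rules built from several sources are usually justified by assuming that the target is a mixture of those sources. We determine what can be guaranteed without this assumption, for dynamic treatment regimes with $H$ stages and $J$ treatments per stage. One of $K+1$ arbitrary populations is unobserved, and we ask how far its value falls short of the maximin value of all $K+1$. The answer is governed by the source-membership probabilities. Let $\Omega_t$ be the largest expected Euclidean norm of the vector of these probabilities given the history at stage $t$. Over all systems with $\Omega_t\le\beta_t$, for a nondecreasing sequence with $\beta_0=0$, the minimax shortfall is, up to universal constants,
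\[
\min\Big\{1,\ \sum_{t=1}^H\sqrt{(H-t+1)\log J}\;(\beta_t-\beta_{t-1})\Big\}.
\]
A refinement determines the minimax shortfall of each individual system with atomless baseline covariates within a factor $O(\log 2H)$. One regime, given in closed form up to a convex program for the source weights, attains both bounds. It needs no smoothness, Markov or policy-class restriction. When the populations share their covariate dynamics, it falls short by more than $\varepsilon$ on at most $O(H\log J/\varepsilon^2)$ of the possible targets, however many there are.
\end{abstract}

\section{Introduction}

Treatment strategies are learned in a few study populations and then used in others. When effects differ between studies, a common precaution is to maximize the worst-case value over mixtures of the sources. Shi et al.\ (2018), Carranza and Athey (2024) and Zhang et al.\ (2024) develop maximin and minimax regret methods of this kind for a single decision, and Wang et al.\ (2023) do so for prediction. Cui et al.\ (2026) let the mixture weights depend on the probability that an individual with given covariates belongs to each source. They obtain a closed-form rule, the PDRO-ITR, and name dynamic regimes and simultaneous covariate and posterior shift as directions for future work. Xu et al.\ (2026) treat sequential decisions in linear Markov decision processes, using feature-wise mixtures of the sources.

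These guarantees concern targets inside the uncertainty set. A new population need not lie there. Both applications of Cui et al.\ (2026), for instance, take as the target a demographic group that is not among the sources. The practical question is therefore how many sources are needed before a robust strategy can be trusted on a population that was never studied. Sequential treatment makes this question harder, because the number of strategies grows with the horizon and the accumulating history gradually reveals which population a patient comes from.

The closest results come from domain generalization. For independently sampled domains, Dwork et al.\ (2025) characterize the required number of sources by a combinatorial shattering dimension, up to a factor $\log^2K$. Their upper bound applies to general losses, but the dimension must be computed for the problem at hand. Dwork et al.\ (2026) consider adversarially chosen domains and give bounds that are tight up to logarithms in the worst case over classes of given VC dimension. Tamar et al.\ (2022) use regularization and stability to bound the \emph{average} loss of history-dependent policies over independently sampled environments. To our knowledge, no earlier result gives matching bounds for maximin dynamic regimes on an unseen population.

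In this paper we show that the membership probabilities, which Cui et al.\ (2026) use as prior information, determine the answer. Our contributions are as follows.
\begin{itemize}
\item[(i)] {\it A guarantee outside the uncertainty set:} We construct the membership-tempered regime (MTR) and bound its shortfall on an unobserved population. Covariate dynamics and outcomes may differ arbitrarily between populations, and the populations need not be sampled at random. The bound holds simultaneously for all distributions of the target and contains no factor $\log K$.
\item[(ii)] {\it The exact price of sequential treatment:} Each increase in the identifiability of the source costs the square root of the remaining decision entropy. The resulting sum is the minimax shortfall up to universal constants, for every horizon, number of treatments, number of sources and identifiability profile.
\item[(iii)] {\it Near-optimality for each system:} For any fixed dynamics with atomless baseline covariates, the minimax shortfall equals the value of an explicit optimal stopping problem, within a factor $O(\log 2H)$.
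\item[(iv)] {\it A closed form:} The MTR is a softened backward induction on the pooled sources, with temperatures computed from the membership probabilities. Some modification of the maximin rule is necessary: the unmodified rule can have shortfall $1/2$ on every target.
\end{itemize}

Several ingredients are borrowed. The penalty is a dilated entropy (Hoda et al., 2010), maximized by soft backward induction (Ziebart, 2010). Scaling it pointwise by a norm of the inputs is in the spirit of Duchi et al.\ (2011). The norm we use is the one that governs Rademacher sums (Montgomery-Smith, 1990), and the dyadic sum resembles the entropy integral of Dudley (1967). Leave-one-out analysis of regularized methods is classical (Bousquet and Elisseeff, 2002). The new step is a temperature that is convex and homogeneous in the adversary's weights and is reset on dyadic blocks of stages. This yields a stability inequality for the saddle point itself.

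Section 2 sets up the problem. Section 3 constructs the regime and Section 4 describes its estimation. Section 5 states the upper and lower bounds, and Section 6 discusses their limits. All proofs are in the Supplementary Materials.

\section{Preliminaries}

There are $M=K+1\ge2$ populations, indexed by $s\in\Sset=\{1,\dots,M\}$. One is the target and the other $K$ are sources. At stage $t=1,\dots,H$ a covariate $X_t$ is observed and a treatment $A_t\in\mathcal A=\{0,\dots,J-1\}$ is given, where $J\ge2$ and $0$ denotes control. The history is $Z_t=(X_1,A_1,\dots,A_{t-1},X_t)$, and the final outcome is $Y\in[0,1]$. The covariate spaces are arbitrary measurable spaces, and intermediate outcomes count as covariates.

Population $s$ is described by the conditional densities of $X_t$ given $(Z_{t-1},A_{t-1})$, with respect to common $\sigma$-finite measures, and by the outcome regression $y_s(z_H,a_H)\in[0,1]$. In a source these are identified under consistency, sequential ignorability and positivity (Robins, 1986). Let $p_{s,t}(z_t)$ be the product of the first $t$ conditional densities, so that
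\begin{equation}\label{eq:cons}
\int p_{s,t+1}(z_t,a,x)\,dx=p_{s,t}(z_t)\qquad\text{for every }a\in\mathcal A.
\end{equation}
We write $p_t=(p_{s,t})_{s\in\Sset}$ and call $p=(p_t)_{t\le H}$ the \emph{dynamics}. Integrals over histories include summation over treatments.

A regime $d$ assigns treatment $a$ at history $z_t$ with probability $d_t(a\mid z_t)$. Put $D_t=\prod_{j<t}d_j(a_j\mid z_j)$, and define $D'_t$ from $d'$ in the same way. Under $d$, the history $Z_t$ has density $D_tp_{s,t}$ in population $s$. The policy value is
\[
\V_s(d)=\int D_{H+1}\,p_{s,H}\,y_s-b_s ,
\]
where the baseline $b_s$ is a constant attached to population $s$. Taking $b_s=0$ gives the mean outcome. Taking the mean outcome under control at every stage gives the gain criterion of Cui et al.\ (2026). Taking the best attainable mean outcome gives minus the regret.

Define
\[
\V^*=\sup_d\min_{j\in\Sset}\V_j(d),\qquad \V^*_{-s}=\sup_d\min_{j\ne s}\V_j(d)\ \ge\ \V^*.
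\]
Thus $\V^*$ is what could be guaranteed if every population had been studied. If $s$ is the target and $d_{-s}$ is learned from the other populations, its \emph{shortfall} is $\{\V^*-\V_s(d_{-s})\}_+$. It never exceeds one. Taking the positive part prevents a surplus in one population from offsetting a deficit in another.

No method has small shortfall for every single target, so we average over a distribution $\theta$ on $\Sset$. Uniform $\theta$ corresponds to a target that is exchangeable with the sources. Let $E^d_\theta$ denote expectation when $S\sim\theta$ and a patient from population $S$ is treated by $d$. The membership probabilities
\[
\omega_{s,t}=P(S=s\mid Z_t)=\frac{\theta_sp_{s,t}(Z_t)}{\sum_j\theta_jp_{j,t}(Z_t)}
\]
are the same function of the history under every regime. With $\circ$ the coordinatewise product, define the \emph{identifiability profile}
\[
\Omega_t(\theta)=\sup_dE^d_\theta\|\omega_t\|_2=\sup_d\int D_t\,\|\theta\circ p_t\|_2,\qquad \Omega_0=0.
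\]
By \eqref{eq:cons} and Minkowski's inequality it is nondecreasing in $t$. It equals $\|\theta\|_2$ when the history says nothing about $S$, and one when the history determines $S$. The remaining decision entropy at stage $t$ is $L_t=(H-t+1)\log J$. For a nondecreasing sequence $\beta$ with $\beta_0=0$, put
\[
\Eint(\beta)=\sum_{t=1}^H\sqrt{L_t}\,(\beta_t-\beta_{t-1}).
\]
Finally, for $v\in[0,\infty)^M$ and $L>0$ let
\begin{equation}\label{eq:norm}
\|v\|_{(L)}=\max\Big\{\sum_sv_su_s:\ u\in[0,1]^M,\ \sum_su_s^2\le L\Big\}.
\end{equation}
This is at most $\min\{\|v\|_1,\sqrt L\|v\|_2\}$, and it equals $\sqrt L\|v\|_2$ when $L\le1$.

\section{Methodology}

\subsection{Motivating example}

The exact maximin rule can overfit the sources even when they are known perfectly. For one binary decision, the PDRO-ITR with parameter $\delta$ maximizes the worst-case gain over mixtures of the source effects with weights $\delta\omega_j(x)+(1-\delta)\rho_j$. Here $\omega(x)$ is the vector of source-membership probabilities and $\rho$ ranges over the simplex.

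\begin{proposition}\label{prop:fail}
Let $M$ be even, $H=1$ and $J=2$, and use the control baseline. There are populations with a common covariate law such that, with equal source shares, the PDRO-ITR has shortfall $1/2$ for every target and every $\delta\in[0,1]$.
\end{proposition}

The populations in this example are a fixed collection, so it does not contradict the results of Dwork et al.\ (2025) for independent sampling. In the same example the regime below has shortfall $O(M^{-1/2})$.

\subsection{The membership-tempered regime}

Split the stages into the blocks
\[
B_k=\{t:\ 2^k\le H-t+1<2^{k+1}\},\qquad k=0,\dots,\lfloor\log_2H\rfloor .
\]
Block $B_k$ has at most $2^k$ stages. Its last stage is $t_k=H+1-2^k$, and $L_{t_k}=2^k\log J$. For weights $\rho\in[0,\infty)^M$, define temperatures backwards within each block by
\begin{equation}\label{eq:temp}
h^\rho_{t_k}=\frac{\|\rho\circ p_{t_k}\|_{(L_{t_k})}}{L_{t_k}},\qquad
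h^\rho_t(z_t)=\max_a\int h^\rho_{t+1}(z_t,a,x)\,dx\quad(t\in B_k,\ t<t_k).
\end{equation}
Let $\Ent$ denote Shannon entropy and fix a small $\eta>0$. We replace the maximin objective by
\begin{gather*}
\Lag(d,\rho)=\sum_s\rho_s\V_s(d)+R(d,\rho)+\eta\sum_s\rho_s\log\rho_s,\\
R(d,\rho)=\sum_{t=1}^H\int D_t\,h_t^\rho\,\Ent\{d_t(\cdot\mid z_t)\}.
\end{gather*}
The term $R$ rewards randomization most strongly at histories about which few sources are informative. The last term only serves to make the weights unique and positive.

Starting from $Q_H(z_H,a)=\sum_s\rho_sp_{s,H}(z_H)y_s(z_H,a)$, define
\begin{equation}\label{eq:soft}
\begin{gathered}
W_t=h^\rho_t\log\sum_a\exp\{Q_t(\cdot,a)/h^\rho_t\},\qquad Q_{t-1}(z_{t-1},a)=\int W_t(z_{t-1},a,x)\,dx,\\
d^\rho_t(a\mid z_t)\propto\exp\{Q_t(z_t,a)/h_t^\rho(z_t)\}.
\end{gathered}
\end{equation}
Where $h_t^\rho=0$, set $W_t=0$ and let $d^\rho_t$ be uniform. For $I\subseteq\Sset$, let $\mathcal P_I$ be the set of probability vectors supported on $I$.

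\begin{theorem}\label{thm:closed}
{\rm(i)} For every $\rho\in\mathcal P_\Sset$ and every regime $d'$,
\[
\Lag(d^\rho,\rho)-\Lag(d',\rho)=\Kdiv(d',\rho):=\sum_t\int D'_t\,h_t^\rho\,\KL(d'_t\,\|\,d^\rho_t)\ \ge0 .
\]
{\rm(ii)} The function $G(\rho)=\Lag(d^\rho,\rho)=\int W_1-\sum_s\rho_sb_s+\eta\sum_s\rho_s\log\rho_s$ is strictly convex. For nonempty $I$, its minimizer $\rho^I$ over $\mathcal P_I$ is positive on $I$, and
\[
\Lag(d^{\rho^I},\tilde\rho)\ge G(\rho^I)\qquad\text{for all }\tilde\rho\in\mathcal P_I .
\]
\end{theorem}

The MTR for target $s$ is $d_{-s}=d^{\rho^I}$ with $I=\Sset\setminus\{s\}$. It uses neither $\theta$ nor any information about the target.

For one binary decision, let $C_j$ be the conditional average treatment effect in source $j$, and let $\omega(x)$ be the membership probabilities under equal source shares. The MTR then treats with probability
\[
\operatorname{expit}\Big\{\sqrt{\log2}\ \frac{\sum_j\rho_j\omega_j(x)C_j(x)}{\|\rho\circ\omega(x)\|_2}\Big\}.
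\]
As in Cui et al.\ (2026), the numerator is an individualized combination of source effects. The denominator is an individualized bandwidth.

\section{Estimation procedure}

\noindent\textbf{Step 1: Source models.} In each source, estimate the conditional covariate densities, the outcome regression and the baseline.

\noindent\textbf{Step 2: Backward induction.} For given $\rho$, evaluate \eqref{eq:temp} and \eqref{eq:soft} in the estimated models. After division by $\sum_j\rho_jp_{j,t}$, each integral is a conditional expectation in the $\rho$-weighted pool of sources. The densities then enter $h_{t_k}$ only through the membership probabilities of that pool.

\noindent\textbf{Step 3: Source weights.} Minimize the convex function $G$ over the simplex of the sources. Denote the resulting regime by $\widehat d_{-s}$. The choice $\eta=1/\{M\log(eM)\}$ makes the effect of $\eta$ negligible in the bounds below.

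\section{Theoretical Results}

We first suppose that the source models are known, which isolates the error caused by having only $K$ sources. Estimation error is added in Theorem~\ref{thm:est}. The upper bound needs no regularity condition. The other results use the following conditions.
\begin{itemize}
\item[(C1)] The law of $X_1$ is atomless in every population.
\item[(C2)] The baseline is either zero in all populations or the mean outcome under control in all populations.
\item[(C3)] Each population has an estimated model of the form described in Section 2, with values $\widehat\V_s$. These $M$ models are independent.
\end{itemize}
Condition (C1) holds as soon as one baseline covariate is continuous. In (C3), the model of the target is the one it would have supplied had it been a source. It appears only in the analysis.

Define
\[
\Psi(\theta)=\sum_k\Psi_k(\theta),\qquad \Psi_k(\theta)=\sup_dE^d_\theta\|\omega_{t_k}\|_{(L_{t_k})}.
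\]
The next lemma says that a regime with nearly optimal penalized objective cannot lose much value in a population unless that population has small weight.

\begin{lemma}\label{lem:stab}
Let $\rho\in\mathcal P_\Sset$ have positive entries. There are $\zeta_1,\dots,\zeta_M\ge0$ with $\sum_s\theta_s\zeta_s\le\Psi(\theta)$ for all $\theta$, such that for every $s$ and every regime $d'$,
\[
\V_s(d^\rho)-\V_s(d')\le\frac{\Kdiv(d',\rho)}{2\rho_s}+\zeta_s .
\]
\end{lemma}

Deleting a population changes the saddle point by an amount proportional to its weight, which cancels the factor $1/\rho_s$. This leads to the main upper bound.

\begin{theorem}\label{thm:upper}
Let $d_{-s}$ be the MTR and put $r_s=\{\V^*-\V_s(d_{-s})-\eta\log(eM)\}_+$. For arbitrary populations and baselines, and simultaneously for all $\theta$,
\[
\sum_s\theta_sr_s\ \le\ 4\Psi(\theta)\ \le\ 14\,\Eint\{\Omega(\theta)\}.
\]
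The same holds with $\V^*$ replaced by $\V^*_{-s}$ in the definition of $r_s$ for all but at most one $s$.
\end{theorem}

The last sentence means that the worst-case value computed from the sources alone is approximately delivered in the target. Because the bound holds for all $\theta$ at once, it also controls the number of bad targets.

\begin{corollary}\label{cor:count}
Suppose that some reference dynamics $q$ and constants $0=\kappa_0\le\kappa_1\le\dots\le\kappa_H$ satisfy $\sup_d\int D_t\,p_{s,t}^2/q_t\le\kappa_t$ for all $s$ and $t$. Then
\[
\sum_{s\in\Sset}r_s^2\le196\,\Eint(\sqrt\kappa)^2 .
\]
If the populations are random and exchangeable and satisfy this hypothesis almost surely, then $P(r_M>\varepsilon)\le196\,\Eint(\sqrt\kappa)^2/(M\varepsilon^2)$.
\end{corollary}

Under pure posterior shift the dynamics are shared and $\kappa_t=1$. Then $r_s>\varepsilon$ for at most $196H\log J/\varepsilon^2$ populations, whatever the outcomes and however large $M$ is.

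We turn to optimality. Let
\[
\mathfrak M(p,\theta)=\inf\ \sup_{y_1,\dots,y_M}\ \sum_s\theta_s\,E\{\V^*-\V_s(d_{-s})\}_+ .
\]
The infimum is over all possibly randomized procedures that are given $s$, $\theta$, the dynamics of all $M$ populations, and the outcome regressions $y_j$ for $j\ne s$. Such procedures know more than the MTR does. Define also
\[
\Gamma(p,\theta)=\sup_{d,T}E^d_\theta\|\omega_T\|_{(L_T)},
\]
where $d$ ranges over deterministic regimes and $T\in\{1,\dots,H\}$ over stopping times of the history.

\begin{theorem}\label{thm:inst}
Under {\rm(C1)} and {\rm(C2)}, for every $p$ and $\theta$,
\[
\frac1{96}\,\Gamma(p,\theta)\le\mathfrak M(p,\theta)\le4(1+\log_2H)\,\Gamma(p,\theta).
\]
\end{theorem}

For one binary decision, the minimax shortfall is thus of exact order $E\|\omega(X)\|_2$ for any atomless covariate laws. Over classes defined by the identifiability profile, the logarithm disappears at every horizon.

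\begin{theorem}\label{thm:profile}
Assume {\rm(C2)} and let $\theta$ be uniform. Let $\beta_0=0$ and $M^{-1/2}\le\beta_1\le\dots\le\beta_H$. Then
\[
\frac1{272}\min\{1,\Eint(\beta)\}\ \le\ \sup_{p:\ \Omega_t(\theta)\le\beta_t\ \text{for all }t}\mathfrak M(p,\theta)\ \le\ 14\min\{1,\Eint(\beta)\}.
\]
\end{theorem}

The restriction $\beta_1\ge M^{-1/2}$ only ensures that the class is nonempty. Raising the profile by $\gamma$ costs order $\gamma\sqrt{\log J}$ at the last stage, but order $\gamma\sqrt{H\log J}$ if the increase occurs at the first. The table gives the number of populations that is necessary and sufficient for a small average shortfall $\varepsilon$, up to universal constants.
\begin{center}
\begin{tabular}{lll}
\hline
Information about the source & $\beta_t$ & Number of populations\\
\hline
None & $M^{-1/2}$ & $H\log J/\varepsilon^2$\\
Slowly accumulating & $(t/M)^{1/2}$ & $H^2\log J/\varepsilon^2$\\
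Rapidly accumulating & $2^tM^{-1/2}$ & $4^H\log J/\varepsilon^2$\\
\hline
\end{tabular}
\end{center}

The last result accounts for estimation. Let $\widehat\Psi$ be $\Psi$ computed from the estimated dynamics.

\begin{theorem}\label{thm:est}
Assume {\rm(C3)}, and fix any regime $d^\circ$. Let
\[
B=\max_j\sup_d|E\widehat\V_j(d)-\V_j(d)|,\qquad \sigma=E\max_j\{E\widehat\V_j(d^\circ)-\widehat\V_j(d^\circ)\}_+ .
\]
Then for all $\theta$,
\[
\sum_s\theta_sE\Big\{\min_j\V_j(d^\circ)-\V_s(\widehat d_{-s})\Big\}_+\le4E\widehat\Psi(\theta)+2B+\sigma+\eta\log(eM).
\]
\end{theorem}

The term $\sigma$ involves a single regime. Since \eqref{eq:norm} is dominated by the $\ell_1$ norm, $\widehat\Psi$ exceeds $\Psi$ by at most $(1+\log_2H)\max_j\sup_d\int D_H|\widehat p_{j,H}-p_{j,H}|$.

The individual sources need not even be estimated consistently. Consider one binary decision under (C2), with $N$ covariate strata and a balanced trial of $m$ patients per source. Use the empirical stratum frequencies, and let $\widehat y_j(x,a)$ be the stratum mean of $Y\mathbb I(A=a)$. Then $\widehat\V_j$ is unbiased for $\V_j/2$. For uniform $\theta$, the Cauchy--Schwarz inequality gives $E\widehat\Psi\le\Omega_1+\sqrt{N/(Mm)}$. Applying Theorem~\ref{thm:est} to the outcome $Y/2$, with $\eta$ as in Step 3, bounds the average shortfall by a constant times
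\[
\Omega_1+\sqrt{N/(Mm)}+\sqrt{(\log M)/m}.
\]
This can be small when each source has far fewer patients than strata.

\section{Discussion}

The number of sources that a robust regime needs depends on how quickly the history reveals the source and on how many decisions remain when it does. Both are properties of the covariate process and the treatment options. They can be assessed without the final outcomes.

A labelled calibration sample from the target, as used by Cui et al.\ (2026), fits the same framework. The calibration patients form the early stages and their outcomes are covariates. Theorem~\ref{thm:upper} then compares the MTR with the best worst-case calibration procedure, including adaptive ones.

Three questions remain open. We do not know an explicit functional that removes the factor $\log H$ from Theorem~\ref{thm:inst} for every individual system. Our lower bounds concern the number of sources, and we do not claim that Theorem~\ref{thm:est} is sharp in the number of patients. Finally, exact backward induction over full histories can take time exponential in $H$. We have not analyzed approximate versions or studied the method numerically.

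\section*{Supplementary Materials}

\subsection*{Proof of Proposition \ref{prop:fail}}

Let $X$ be uniform on $\{x\in\{-1,1\}^M:\sum_sx_s=0\}$. Put $y_s(x,1)=(1+x_s)/2$ and $y_s(x,0)=(1-x_s)/2$, so that $C_s(x)=x_s$. The gains of any rule sum to zero over the populations, and hence $\V^*=0$.

Let $s$ be the target. All membership probabilities equal $1/K$, so for every $\delta$ the uncertainty set contains the uniform mixture, whose effect is $-x_s/K$. The gain under that mixture is at most $1/(2K)$, with equality only for the rule $\mathbb I(x_s=-1)$. This rule has gain exactly $1/(2K)$ in every source. It is therefore the unique maximin rule, and its gain in the target is $-1/2$. \qed

\subsection*{Proof of Theorem \ref{thm:closed}}

Maxima and integrals preserve convexity, monotonicity and positive homogeneity. Hence $h_t^\rho$ and $R(d,\rho)$ have these three properties in $\rho$. Using a constant vector $u$ in \eqref{eq:norm}, and then \eqref{eq:cons}, we find that $h_t^\rho$ lies between two positive constant multiples of $\sum_s\rho_sp_{s,t}$. Likewise $W_t$ and $Q_t$ are nonnegative and at most a constant multiple of this sum. All integrals are therefore finite, and $Q_t=0$ wherever $h^\rho_t=0$.

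(i) At each history,
\[
W_t=\sum_ad'_t(a\mid z_t)Q_t(z_t,a)+h^\rho_t\Ent(d'_t)+h^\rho_t\KL(d'_t\,\|\,d_t^\rho).
\]
Multiply by $D'_t$, integrate and sum over $t$. The terms in $Q_t$ telescope, leaving
\[
\int W_1=\sum_s\rho_s\{\V_s(d')+b_s\}+R(d',\rho)+\Kdiv(d',\rho).
\]
Since $\Kdiv(d^\rho,\rho)=0$, this proves (i) and the formula for $G$.

(ii) By (i), $G=\sup_d\Lag(d,\cdot)$. It is the sum of a convex Lipschitz function and $\eta\sum_s\rho_s\log\rho_s$. The second term is strictly convex and has slope $-\infty$ at the boundary. Thus the minimizer $\rho=\rho^I$ is unique and positive on $I$.

For $\tilde\rho\in\mathcal P_I$ and $0<\epsilon<1$, put $\rho_\epsilon=(1-\epsilon)\rho+\epsilon\tilde\rho$. Convexity of $\Lag(d,\cdot)$ gives
\[
G(\rho)\le\Lag(d^{\rho_\epsilon},\rho_\epsilon)\le(1-\epsilon)G(\rho)+\epsilon\,\Lag(d^{\rho_\epsilon},\tilde\rho),
\]
so $\Lag(d^{\rho_\epsilon},\tilde\rho)\ge G(\rho)$. At histories with $\sum_{s\in I}p_{s,t}>0$, the temperature $h_t^\rho$ is positive, and $h_t$ and $Q_t$ are continuous in the weights by dominated convergence. At all other histories $d_t^{\rho_\epsilon}$ and $d_t^\rho$ are both uniform. Hence $d^{\rho_\epsilon}\to d^\rho$ pointwise as $\epsilon\to0$, and dominated convergence finishes the proof. \qed

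\subsection*{Proof of Lemma \ref{lem:stab}}

Write $d=d^\rho$ and $h_t=h_t^\rho$. All probabilities $d_t(a\mid z_t)$ are positive. Let $f_k$ be the first stage of $B_k$, and put
\[
\pi_k=\prod_{t\in B_k}d_t(a_t\mid z_t),\qquad \pi'_k=\prod_{t\in B_k}d'_t(a_t\mid z_t).
\]

\emph{Decomposition over blocks.} Blocks with larger index come earlier. Telescoping gives
\[
(D_{H+1}-D'_{H+1})_+\le\prod_k\pi_k-\prod_k(\pi_k\wedge\pi'_k)
=\sum_k\Big\{\prod_{l>k}(\pi_l\wedge\pi'_l)\Big\}(\pi_k-\pi'_k)_+\prod_{l<k}\pi_l .
\]
The product in braces is at most $D_{f_k}\wedge D'_{f_k}$. Use $0\le y_s\le1$ and integrate out the later blocks by \eqref{eq:cons}. This yields
\begin{equation}\label{eq:blocks}
\V_s(d)-\V_s(d')\le\sum_k\int(D_{f_k}\wedge D'_{f_k})\,p_{s,t_k}\,(\pi_k-\pi'_k)_+ ,
\end{equation}
where the $k$th integral is over $(z_{t_k},a_{t_k})$.

\emph{A pointwise inequality.} Let $\kl(\alpha',\alpha)=\alpha'\log(\alpha'/\alpha)-\alpha'+\alpha$. Taylor's theorem gives $\kl(\alpha',\alpha)\ge(\alpha-\alpha')_+^2/(2\alpha)$. Hence, for $c>0$,
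\[
(\alpha-\alpha')_+\le\frac c2\kl(\alpha',\alpha)+\alpha\min(1,1/c).
\]
For $c\le1$ this is trivial, and for $c>1$ it follows from the arithmetic--geometric mean inequality. Define $u_{s,k}=\min(1,\rho_sp_{s,t_k}/h_{t_k})$, with $u_{s,k}=0$ where $h_{t_k}=0$. Where $p_{s,t_k}>0$, apply the inequality with $c=h_{t_k}/(\rho_sp_{s,t_k})$. Then \eqref{eq:blocks} becomes
\begin{equation}\label{eq:split}
\V_s(d)-\V_s(d')\le\frac1{2\rho_s}\sum_k\int D'_{f_k}h_{t_k}\kl(\pi'_k,\pi_k)+\zeta_s,
\qquad \zeta_s=\sum_k\int D_{t_k}p_{s,t_k}u_{s,k}.
\end{equation}
The numbers $\zeta_s$ do not depend on $d'$.

\emph{The first term.} Fix $k$. For $t\in B_k$, let $\Pi_t$ and $\Pi'_t$ be the products of the treatment probabilities over stages $f_k,\dots,t$, with empty products equal to one. Direct calculation gives
\[
\sum_{a_t}\kl(\Pi'_t,\Pi_t)=\kl(\Pi'_{t-1},\Pi_{t-1})+\Pi'_{t-1}\KL(d'_t\,\|\,d_t).
\]
Let $F_t=\int D'_{f_k}h_t\kl(\Pi'_t,\Pi_t)$, integrated over $(z_t,a_t)$, and let $F_{f_k-1}=0$. For $t>f_k$, \eqref{eq:temp} gives $\int h_t\,dx_t\le h_{t-1}$ for every $a_{t-1}$. Since $\kl\ge0$ and $\kl(1,1)=0$, it follows that
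\[
F_t\le F_{t-1}+\int D'_th_t\KL(d'_t\,\|\,d_t),\qquad t\in B_k.
\]
Summing over $t$ and $k$ shows that the first term of \eqref{eq:split} is at most $\Kdiv(d',\rho)/(2\rho_s)$.

\emph{The second term.} Fix $k$ and a history with $h=h_{t_k}>0$. Write $v=\rho\circ p_{t_k}$, $L=L_{t_k}$ and $u=(u_{s,k})_s$, so that $v_s\ge hu_s$. Suppose that $\|u\|_2^2>L$. Then $u\sqrt L/\|u\|_2$ is feasible in \eqref{eq:norm}, and
\[
hL=\|v\|_{(L)}\ge h\sqrt L\,\|u\|_2>hL,
\]
a contradiction. So $u$ itself is feasible, and $\sum_s\theta_sp_{s,t_k}u_{s,k}\le\|\theta\circ p_{t_k}\|_{(L_{t_k})}$ for every $\theta$. Integrating against $D_{t_k}$ and summing over $k$ gives $\sum_s\theta_s\zeta_s\le\Psi(\theta)$. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

Let $\rho=\rho^{\Sset}$, $d=d^\rho$ and $\mu=G(\rho)$ solve the problem with all $M$ populations. These quantities are used only in the analysis. Because $R\ge0$,
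\begin{equation}\label{eq:mu}
\mu\ge\V^*-\eta\log M .
\end{equation}

\emph{Optimality of the weights.} By Theorem~\ref{thm:closed}, the positive vector $\rho$ minimizes $\Lag(d,\cdot)$ over the simplex. Hence there is a subgradient $\xi$ of $R(d,\cdot)$ at $\rho$ such that $\V_j(d)+\xi_j+\eta\log\rho_j$ does not depend on $j$. Monotonicity of $R(d,\cdot)$ gives $\xi\ge0$. Homogeneity gives $\sum_j\rho_j\xi_j=R(d,\rho)$ and $\sum_j\theta_j\xi_j\le R(d,\theta)$ for all $\theta$. Averaging with weights $\rho_j$ identifies the constant:
\begin{equation}\label{eq:kkt}
\V_j(d)+\xi_j+\eta\log\rho_j=\mu\qquad(j\in\Sset).
\end{equation}
For $t\in B_k$, consider the regime that follows $d$ before stage $t$ and then takes the maximizing treatments in \eqref{eq:temp} for the weights $\theta$. It shows that $\int D_th_t^\theta\le\Psi_k(\theta)/L_{t_k}$. Since $\Ent\le\log J$ and $|B_k|\log J\le L_{t_k}$, we obtain
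\begin{equation}\label{eq:xi}
\sum_j\theta_j\xi_j\le R(d,\theta)\le\Psi(\theta).
\end{equation}

\emph{Deleting one population.} Fix $s$. Let $d'=d_{-s}$, and let $\mu'\ge\mu$ be the minimum of $G$ over $\mathcal P_{\Sset\setminus\{s\}}$. Write $\rho=\rho_se_s+(1-\rho_s)\tilde\rho$, where $e_s$ is the $s$th unit vector and $\tilde\rho\in\mathcal P_{\Sset\setminus\{s\}}$. Monotonicity and homogeneity give $R(d',\rho)\ge(1-\rho_s)R(d',\tilde\rho)$. Also $(1-\rho_s)\log(1-\rho_s)\ge-\rho_s$. Therefore
\[
\Lag(d',\rho)\ge(1-\rho_s)\Lag(d',\tilde\rho)+\rho_s\{\V_s(d')+\eta\log\rho_s-\eta\}.
\]
By Theorem~\ref{thm:closed}, $\Lag(d',\tilde\rho)\ge\mu'$ and $\Lag(d',\rho)=\mu-\Kdiv(d',\rho)$. With $\Delta=\mu-\V_s(d')-\eta\log\rho_s$, this reads
\begin{equation}\label{eq:delete}
\Kdiv(d',\rho)+(1-\rho_s)(\mu'-\mu)\le\rho_s(\Delta+\eta).
\end{equation}
On the other hand, \eqref{eq:kkt} and Lemma~\ref{lem:stab} give
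\[
\Delta=\xi_s+\V_s(d)-\V_s(d')\le\xi_s+\zeta_s+\frac{\Kdiv(d',\rho)}{2\rho_s}.
\]
Substituting \eqref{eq:delete} and rearranging, we get
\begin{equation}\label{eq:key}
\Delta+\frac{1-\rho_s}{\rho_s}(\mu'-\mu)\le2(\xi_s+\zeta_s)+\eta .
\end{equation}

\emph{Conclusion.} Since $\mu'\ge\mu$ and $\log\rho_s\le0$, inequalities \eqref{eq:mu} and \eqref{eq:key} imply $r_s\le2(\xi_s+\zeta_s)$. Lemma~\ref{lem:stab} and \eqref{eq:xi} now give $\sum_s\theta_sr_s\le4\Psi(\theta)$.

For all but at most one $s$ we have $\rho_s\le1/2$. For those $s$, the left side of \eqref{eq:key} is at least $\mu'-\V_s(d')$. As $\mu'\ge\V^*_{-s}-\eta\log M$, the same bound on $r_s$ holds with $\V^*_{-s}$ in place of $\V^*$.

Finally, let $\beta$ be any nondecreasing sequence with $\beta_0=0$ and $\Omega_t(\theta)\le\beta_t$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Psi(\theta)\le\sum_k\sqrt{L_{t_k}}\,\beta_{t_k}
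=\sum_t(\beta_t-\beta_{t-1})\sum_{k:\,2^k\le H-t+1}\sqrt{2^k\log J}
\le\frac{\Eint(\beta)}{1-2^{-1/2}} .
\end{equation}
It remains to note that $4/(1-2^{-1/2})<14$. \qed

\subsection*{Proof of Corollary \ref{cor:count}}

Since $\int D_tq_t=1$, the Cauchy--Schwarz inequality gives $\Omega_t(\theta)\le\sqrt{\kappa_t}\,\|\theta\|_2$. Theorem~\ref{thm:upper} and \eqref{eq:abel} then give $\sum_s\theta_sr_s\le14\,\Eint(\sqrt\kappa)\|\theta\|_2$ for all $\theta$. If $r\ne0$, take $\theta$ proportional to $r$. The MTR is symmetric in the sources, so exchangeable populations have exchangeable $r_s$. Markov's inequality gives the second claim. \qed

\subsection*{Proof of Theorem \ref{thm:inst}}

By backward induction, the supremum defining $\Psi_k$ is attained by a deterministic regime. Thus $\Psi_k\le\Gamma$, and the upper bound follows from Theorem~\ref{thm:upper} as $\eta\to0$.

For the lower bound, fix a deterministic regime $d^\circ$, a stopping time $T$ and $\epsilon>0$. Replacing each feasible set in \eqref{eq:norm} by a fine finite subset, we obtain a measurable, finitely valued function $u(Z_T)\in[0,1]^M$ with $\|u(Z_T)\|_2^2\le L_T$ and
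\begin{equation}\label{eq:u}
\sum_s\theta_sE_s^{d^\circ}u_s(Z_T)\ge E^{d^\circ}_\theta\|\omega_T\|_{(L_T)}-\epsilon .
\end{equation}
Here $E_s^{d^\circ}$ is expectation in population $s$. By (C1), the space of $X_1$ can be split into finitely many cells, each of probability at most $\epsilon$ in every population.

\emph{A prior on the outcomes.} All draws are independent across cells. A cell is an \emph{anchor} with probability $2/3$ and is \emph{hard} otherwise.

In an anchor cell, put $y_s=c_s\mathbb I(a_1\ne0)$, with constants $c_s\in[0,1]$ chosen below.

In a hard cell, put $y_s=0$ on trajectories that depart from $d^\circ$ before stage $T$. Classify the other trajectories by the value $(t,u)$ of $(T,u(Z_T))$. Independently for each class, draw a sequence $\alpha^*$ uniformly from $\mathcal A^{H-t+1}$. Given $\alpha^*$, draw independent variables
\[
U_{s,\alpha}\sim\text{Bernoulli}\Big\{\frac12+\frac{u_s}8\,\mathbb I(\alpha=\alpha^*)\Big\},\qquad s\in\Sset,\ \alpha\in\mathcal A^{H-t+1}.
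\]
On that class set $y_s=U_{s,(a_t,\dots,a_H)}$.

\emph{A good regime exists.} Let $d^\dagger$ give treatment $1$ throughout in anchor cells. In hard cells, let it follow $d^\circ$ before $T$ and then play $\alpha^*$. Let $g_s\in[-1,1]$ be the prior mean of $\V_s(d^\dagger)$ given that all cells are hard, and set $c_s=(1-g_s)/2$.

Under either baseline in (C2), $\V_s(d^\dagger)$ is a sum of independent contributions from the cells. Each is bounded in absolute value by the probability of its cell, and anchor cells contribute nothing to the baseline. The sum has mean $2c_s/3+g_s/3=1/3$ for every $s$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $\epsilon$. Hence
\begin{equation}\label{eq:vstar}
E\V^*\ge E\min_j\V_j(d^\dagger)\ge\tfrac13-\sqrt{2\epsilon\log M}.
\end{equation}

\emph{No procedure finds it.} Fix a procedure and a target $s$. In anchor cells $d^\dagger$ is optimal. In a hard cell, forcing the learned regime to follow $d^\circ$ before $T$ cannot lower its value, because departures yield outcome zero. So suppose that it does follow $d^\circ$.

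Condition on the cell being hard and on a stopped history of class $(t,u)$. Let $\widehat\alpha$ be the treatment sequence used from stage $t$ onwards. The dynamics do not depend on the prior draws. Therefore $\widehat\alpha$ is a function of the source variables $(U_{j,\alpha})_{j\ne s}$ of this class and of independent randomness. Given $\alpha^*$, it is independent of the target's variables. The expected outcome is then $1/2+(u_s/8)P(\widehat\alpha=\alpha^*)$, against $1/2+u_s/8$ for $d^\dagger$.

Put $N=J^{H-t+1}\ge2$, so that $L_t=\log N$. Let $E_0$ be expectation when all source variables are fair coins. The likelihood ratio of the hypothesis $\alpha^*=\alpha$ is
\[
\Lambda_\alpha=\prod_{j\ne s}\Big\{1+\frac{u_j}4(2U_{j,\alpha}-1)\Big\}.
\]
It satisfies $E_0(\Lambda_\alpha-1)^2\le e^{L_t/16}-1=N^{1/16}-1\le N/16$. Consequently
\[
P(\widehat\alpha=\alpha^*)\le\frac1NE_0\max_\alpha\Lambda_\alpha
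\le\frac1N\Big[1+\Big\{\sum_\alpha E_0(\Lambda_\alpha-1)^2\Big\}^{1/2}\Big]\le\frac1N+\frac14\le\frac34 .
\]
The expected loss relative to $d^\dagger$ is thus at least $u_s/32$. Cells are hard with probability $1/3$ and the baseline cancels, so
\[
E\V_s(d_{-s})\le\tfrac13-\tfrac1{96}E_s^{d^\circ}u_s(Z_T).
\]
Combine this with \eqref{eq:u} and \eqref{eq:vstar}, and bound the supremum over outcomes below by the prior average. Letting $\epsilon\to0$ and maximizing over $(d^\circ,T)$ gives $\mathfrak M\ge\Gamma/96$. \qed

\subsection*{Proof of Theorem \ref{thm:profile}}

The upper bound follows from Theorem~\ref{thm:upper} with $\eta\to0$, from \eqref{eq:abel}, and from $\mathfrak M\le1$.

For the lower bound, put $\gamma_1=\beta_1-M^{-1/2}$ and $\gamma_t=\beta_t-\beta_{t-1}$ for $t\ge2$. Then
\[
\Eint(\beta)=\sqrt{L_1/M}+\sum_t\sqrt{L_t}\,\gamma_t .
\]
We construct one system for each of the two terms. In both, $X_1$ includes an independent uniform variable, so (C1) holds. In neither do the treatments affect the covariates.

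In the first system all populations have the same dynamics. Then $\Omega_t=M^{-1/2}\le\beta_t$, and stopping at $T=1$ gives $\Gamma\ge\min(1,\sqrt{L_1/M})$. If $L_1\ge M$, Theorem~\ref{thm:inst} already finishes the proof.

Otherwise, let $n_t=\lceil L_t\rceil\le M$ and
\[
w_t=\frac{\sqrt{n_t}\,\gamma_t}{\max\{1,\sum_j\sqrt{n_j}\,\gamma_j\}}.
\]
In the second system, a disclosure occurs at stage $t$ with probability $w_t$, independently of $S$. With the remaining probability there is none. A disclosure at stage $t$ consists of a uniformly random subset of $\Sset$ of size $n_t$ that contains $S$. The covariates carry no other information.

The membership probabilities are uniform on $\Sset$ before the disclosure and uniform on the disclosed subset afterwards. Hence
\[
\Omega_t\le M^{-1/2}+\sum_{j\le t}w_jn_j^{-1/2}\le\beta_t .
\]
Stop at the disclosure, or at $H$ if there is none. At a disclosure at stage $t$ we have $\|\omega_t\|_{(L_t)}=\sqrt{L_t/n_t}\ge2^{-1/2}$, because $L_t\ge\log2$. Therefore
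\[
\Gamma\ge2^{-1/2}\sum_tw_t\ge2^{-1/2}\min\Big\{1,\sum_t\sqrt{L_t}\,\gamma_t\Big\}.
\]
One of the two systems thus has $\Gamma\ge2^{-3/2}\min\{1,\Eint(\beta)\}$. Theorem~\ref{thm:inst} and $96\cdot2^{3/2}<272$ complete the proof. \qed

\subsection*{Proof of Theorem \ref{thm:est}}

Let $v^\circ=\min_j\V_j(d^\circ)$ and $\Xi=\max_j\{E\widehat\V_j(d^\circ)-\widehat\V_j(d^\circ)\}_+$. The maximin value of the $M$ estimated models is at least $v^\circ-B-\Xi$. Theorem~\ref{thm:upper}, applied to these models, gives $\widehat r_s\ge0$ with $\sum_s\theta_s\widehat r_s\le4\widehat\Psi(\theta)$ and
\[
v^\circ-\widehat\V_s(\widehat d_{-s})\le\widehat r_s+B+\Xi+\eta\log(eM).
\]
Condition on the estimated models of all populations other than $s$. Then $\widehat d_{-s}$ is fixed. By (C3), the conditional mean of $\widehat\V_s(\widehat d_{-s})$ is at most $\V_s(\widehat d_{-s})+B$. The right side of the display is nonnegative, so
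\[
\{v^\circ-\V_s(\widehat d_{-s})\}_+\le E(\widehat r_s+\Xi\mid\text{other models})+2B+\eta\log(eM).
\]
Take expectations and average over $s$ with weights $\theta_s$. \qed

\end{document}
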